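# Convergence of Fixed-Weight Autonomous Spectrum Balancing: Weaker Conditions and the Exact Fully Asynchronous Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Autonomous Spectrum Balancing (ASB) lets $N$ modems allocate power over $K\ge2$ tones without coordination. With fixed weights, its waterfilling version ASB-II is known to converge when every normalized crosstalk gain is below $1/(N-1)$. We give two new conditions, each checkable by linear programming. The first, $\rho_{\rm p}<1$, ensures convergence to a unique fixed point under sequential, parallel and order-preserving asynchronous updates. It is weaker than the worst-tone spectral radius condition for iterative waterfilling, on some channels by a factor of $(N-1)/2$. The second, $\rho_{\rm c}<1$, allows prices and individual tones to be refreshed separately from outdated data. For such schedules the threshold is exact: on every channel with $\rho_{\rm c}>1$, some choice of noise, power budgets, reference line and schedule prevents global convergence. If $K\ge2N$ and $\rho_{\rm c}>3+2\sqrt2$, even parallel updates can have an unstable fixed point. The convergence results allow spectral masks. They extend to ASB-I under a curvature condition, with a reduced threshold.**

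## I. Overview

In a digital subscriber line (DSL) binder, each modem adapts its power spectral density (PSD) to the interference it measures, and so changes the interference seen by the others. This paper asks how much crosstalk such a process can tolerate and still converge.

The *iterative waterfilling* (IW) algorithm of Yu, Ginis and Cioffi [3] has been analyzed in [4]–[7]. The standard result uses the matrix whose $(n,m)$ entry is the largest crosstalk gain from user $m$ to user $n$ over all tones. If its spectral radius $\bar\rho$ is below one, IW converges under asynchronous updates [7, Theorem 1]. The IW fixed point is also unique when the normalized channel matrix of every tone is positive definite [5], [8, Theorem 1]. These results use the fact that waterfilling is a Euclidean projection.

Huang, Cendrillon, Chiang and Moonen [1], [2] introduced *autonomous spectrum balancing* (ASB), in which each user also protects a virtual reference line. The water level then depends on the tone, and the projection property is lost. Their main theorem [1, Theorem 4] states that ASB-II with fixed weights converges, sequentially or in parallel, if all gains are below $1/(N-1)$. For ASB-I, [1] treats two users with fixed prices and special initial spectra.

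Both $\bar\rho<1$ and the condition of [1] treat a transmitter as if its power disturbed every victim on that victim's worst tone. However, a unit of power that moves leaves one tone and enters one other. We use this to define a *pair radius* $\rho_{\rm p}\le\bar\rho$ and a *coupled radius* $\rho_{\rm c}$. We prove convergence when either is below one, and we prove converses that apply to each individual channel. Table I compares the results. Since IW is a special case of ASB-II, the convergence theorems cover it too.

**TABLE I. Convergence conditions under fixed weights**

| Algorithm | Condition | Updates | Reference |
|---|---|---|---|
| ASB-II | $(N-1)\max\alpha_k^{n,m}<1$ | Sequential, parallel | [1] |
| IW | $\bar\rho<1$ | Block asynchronous | [7] |
| ASB-II | $\rho_{\rm p}<1$, implied by either condition above | Ordered, including sequential and parallel | Theorem 2 |
| ASB-II | $\rho_{\rm c}<1$; can fail whenever $\rho_{\rm c}>1$ | Fully asynchronous | Theorems 3, 4 |

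Several tools come from earlier work. The norm in Lemma 1, and the nonexpansiveness of the ASB-II response in it, underlie the proof in [1]. Ghosh [9] also bounds budget-constrained best responses by first freezing the multiplier, in a study of continuous-time dynamics. Shrinking boxes are the standard method for asynchronous iterations [10]. Theorems 3 and 4 are modeled on the Chazan–Miranker characterization for linear iterations [11].

## II. System Model

We follow the notation of [1]. There are $N\ge2$ users and $K\ge2$ tones. User $n$ has a power budget $P^n>0$ and a fixed weight $w^n>0$. Its PSD on tone $k$ satisfies $0\le s_k^n\le M_k^n$, where $M_k^n\le P^n$ is a spectral mask. The system is *unmasked* if $M_k^n=P^n$ throughout. Let $\mathcal B=\prod_{n,k}[0,M_k^n]$.

The interference plus noise at receiver $n$ is
$$I_k^n(s)=\sigma_k^n+\sum_m\alpha_k^{n,m}s_k^m ,$$
where $\sigma_k^n>0$, $\alpha_k^{n,m}\ge0$ and $\alpha_k^{n,n}=0$. We call the array $\alpha$ the *channel*. We write $\bar I_k^n$ for the maximum of $I_k^n$ on $\mathcal B$. All interference values below lie in $[\sigma_k^n,\bar I_k^n]$.

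## III. ASB Algorithms

### A. Responses of ASB-I and ASB-II

Given a price $\lambda$ and an interference level $I$, user $n$ loads tone $k$ with
$$\phi_k^n(\lambda,I)=\arg\max_{0\le x\le M_k^n}\left\{w^n\log(1+x/I)+\psi_k^n(x)-\lambda x\right\}.$$
In ASB-I, $\psi_k^n(x)=\log\big(1+\tilde s_k/(\tilde\alpha_k^nx+\tilde\sigma_k)\big)$ is the rate of the reference line. ASB-II uses $\psi_k^n(x)=-c_k^nx$, where $c_k^n=\tilde\alpha_k^n/\tilde\sigma_k$ if $\tilde s_k>0$ and $c_k^n=0$ otherwise. For ASB-II this gives
$$\phi_k^n(\lambda,I)=\left[\frac{w^n}{\lambda+c_k^n}-I\right]_0^{M_k^n}\qquad(\lambda+c_k^n>0),\tag{1}$$
where the brackets denote clipping. Every nonnegative array $c$ arises from some reference line, and $c=0$ gives IW.

To treat both algorithms together, assume that for some $\eta\in[0,1)$,
$$(\psi_k^n)''(x)\,(x+I)^2\le\eta w^n\quad\text{for all } n,k,\ x\in[0,M_k^n],\ I\in[\sigma_k^n,\bar I_k^n],\tag{2}$$
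and put $\kappa=1/(1-\eta)$. **For ASB-II, (2) always holds with $\kappa=1$.** For ASB-I we have $(\psi_k^n)''\le(c_k^n)^2$, so (2) holds if $c_k^n(M_k^n+\bar I_k^n)\le\sqrt{\eta w^n}$ for all $n,k$.

As in the analysis of [1], the search for the price is exact. For an interference vector $I=(I_k)$, the price and the response are
$$\Lambda^n(I)=\min\Big\{\lambda\ge\lambda_0^n:\sum_k\phi_k^n(\lambda,I_k)\le P^n\Big\},\qquad F_k^n(I)=\phi_k^n(\Lambda^n(I),I_k).$$
The floor $\lambda_0^n\le0$ is fixed. Taking $\lambda_0^n=0$ treats the budget as an inequality. For unmasked ASB-II, taking $\lambda_0^n=-\min_kc_k^n$ gives the convention of [1], in which the budget is always exhausted. All our results hold under both conventions.

A *fixed point* is a solution of $s=G(s)$, where $G^n(s)=F^n(I^n(s))$.

### B. Update schedules

Time is slotted, $s(0)\in\mathcal B$ is arbitrary, and a variable that is not refreshed keeps its value. We always require that every variable is refreshed infinitely often and that the time stamps of the data used tend to infinity.

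In a *block schedule*, a user updating in slot $t$ sets $s^n(t+1)=F^n(\hat I)$. Here $\hat I$ is computed from the PSDs $s^m(\tau^{n,m}(t))$, with $0\le\tau^{n,m}(t)\le t$. This is the model of [7].

A block schedule is *ordered* if each $\tau^{n,m}$ is nondecreasing along the updates of user $n$. Delays may be unbounded, but a receiver never returns to older data. Sequential and parallel updates are ordered.

In a *fully asynchronous schedule*, the prices and PSD entries are separate variables, refreshed by
$$\lambda^n\leftarrow\Lambda^n(\hat I),\qquad s_k^n\leftarrow\phi_k^n(\hat\lambda^n,\hat I_k).$$
Each refresh uses its own, possibly outdated, copies of the variables it needs. Initial prices are arbitrary, and the budgets may be exceeded along the way. A tone may use a price computed in the same slot, so block schedules are a special case.

A schedule has *span* $H=B+\Delta$ if every variable is refreshed in any $B$ consecutive slots and no delay exceeds $\Delta$. Parallel updates have span $1$, and sequential updates have span $N$.

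## IV. Convergence Analysis

### A. Convergence under ordered updates

Let $[x]^\pm=\max\{\pm x,0\}$, and equip $\mathbb R^K$ with the norm
$$\|x\|=\max\Big\{\sum_k[x_k]^+,\ \sum_k[x_k]^-\Big\}.$$
The following properties of a single user are proved in Appendix A.

**Lemma 1.** *Assume (2).*

*(i) The function $\phi_k^n$ is continuous, nonincreasing in both arguments, and $\kappa$-Lipschitz in $I$.*

*(ii) The price $\Lambda^n(I)$ and the total power $\sum_kF_k^n(I)$ are nonincreasing in $I$.*

*(iii) $\|F^n(I)-F^n(I')\|\le\kappa\|I-I'\|$.*

Define the *pair radius*
$$\rho_{\rm p}=\inf_{v\in\mathbb R^N,\ v>0}\ \max_{m,i,j}\ \frac1{v^m}\sum_nv^n\max\{\alpha_i^{n,m},\alpha_j^{n,m}\}.$$
The same two tones $i,j$ must serve for all victims of user $m$. If each victim may use its own worst tone instead, the expression becomes the Collatz–Wielandt formula for $\bar\rho=\rho\big([\max_k\alpha_k^{n,m}]_{n,m}\big)$. Hence
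$$\rho_{\rm p}\le\bar\rho\le(N-1)\max_{n,m,k}\alpha_k^{n,m}.\tag{3}$$

**Theorem 2.** *Assume (2) and $\kappa\rho_{\rm p}<1$. Then there is a unique fixed point $s^*$, and the PSDs converge to it from every initial state under every ordered schedule. For each $q\in(\kappa\rho_{\rm p},1)$, the map $G$ is a $q$-contraction in a suitable norm, and under span $H$ the error is $O(q^{\lfloor t/H\rfloor})$.*

The proof is in Appendix B. By (3), Theorem 2 contains Theorems 3 and 4 of [1].

Under the stronger condition $\kappa\bar\rho<1$, Lemma 1(iii) also makes $G$ a contraction in a weighted block maximum norm. The ordering assumption can then be dropped by [10], which carries the condition of [7] over to ASB.

### B. Convergence under fully asynchronous updates

We now give a separate weight to each user on each tone. For an array $v\ge0$, put
$$\mathcal C(v)_k^m=\sum_n\alpha_k^{n,m}\Big(v_k^n+\max_lv_l^n\Big).$$
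The first term accounts for power displaced from tone $k$. The second accounts for the tone to which the price change sends that power. Define the *coupled radius*
$$\rho_{\rm c}=\inf\{r:\ \mathcal C(v)\le rv\text{ for some }v>0\}.$$
Each of $\rho_{\rm p}<1$ and $\rho_{\rm c}<1$ is a linear feasibility problem. For the latter, introduce one variable bounding $\max_lv_l^n$ for each user.

**Theorem 3.** *Assume (2) and $\kappa\rho_{\rm c}<1$. Then there is a unique fixed point $s^*$, and the PSDs converge to it from every initial state under every fully asynchronous schedule. For each $q\in(\kappa\rho_{\rm c},1)$, the map $G$ is a $q$-contraction in a weighted $\ell_1$ norm, and under span $H$ the error is $O(q^{\lfloor t/(2H)\rfloor})$.*

The proof is in Appendix C. Theorem 3 does not subsume Theorem 2: if all tones have the same crosstalk matrix $A$, then $\rho_{\rm p}=\rho(A)$ and $\rho_{\rm c}=2\rho(A)$.

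### C. Converse results

In the next two theorems the channel is given and is not modified.

**Theorem 4.** *Let $\alpha$ be any channel with $\rho_{\rm c}>1$. There are noise levels, budgets, weights and a reference line for which unmasked ASB-II fails to converge, from some initial state, under a fully asynchronous schedule with delays of at most two slots.*

Apart from the boundary case $\rho_{\rm c}=1$, Theorems 3 and 4 determine exactly the channels on which fully asynchronous ASB-II always converges. The same radius governs ordinary parallel updates up to an absolute constant.

**Theorem 5.** *Let $K\ge2N$, and let $\alpha$ be any channel with $\rho_{\rm c}>3+2\sqrt2$. There are noise levels, budgets, weights and a reference line for which unmasked ASB-II with parallel updates has a Lyapunov unstable fixed point. In particular, $G$ is then not a contraction in any norm.*

Both theorems are proved in Appendix D.

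To interpret Theorem 5, scale the channel by a common gain. Let $g^*$ be the infimum of the gains $g$ for which parallel ASB-II on $g\alpha$ lacks a globally asymptotically stable fixed point for some choice of the other parameters. For $K\ge2N$, with $1/0=\infty$, Theorems 2, 3 and 5 give
$$\frac1{\min\{\rho_{\rm p},\rho_{\rm c}\}}\le g^*\le\frac{3+2\sqrt2}{\rho_{\rm c}}.$$
This determines the crosstalk margin of every such channel to within $7.7$ dB, whatever the number of users.

## V. Examples

*A gain that grows with the number of users.* Let $K\ge N-1$. For $n\ne m$, set $\alpha_k^{n,m}=a$ if $n-m\equiv k\pmod N$, and $\alpha_k^{n,m}=0$ otherwise. Each user disturbs every other user, but at most one on each tone.

Here $\bar\rho=(N-1)a$, so both $\bar\rho<1$ and the condition of [1] require $a<1/(N-1)$. Unit weights give $\rho_{\rm p}\le2a$ and $\rho_{\rm c}\le2a$. Theorems 2 and 3 therefore apply to ASB-II for all $a<1/2$. In particular, Theorem 5 would be false with $\bar\rho$ in place of $\rho_{\rm c}$, for any constant.

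*The effect of the reference line.* Let $K=N\ge3$. For $n\ne m$, set $\alpha_k^{n,m}=a$ if $k=m$, and $\alpha_k^{n,m}=0$ otherwise. Put $b=(N-1)a$. Theorem 2 applies to ASB-II if $b<1$.

Suppose $b>1$, and take $w^n=1$, $P^n=N-1$ and no masks. On tone $n$, let $c_n^n=0$ and $\sigma_n^n=2(b+1)/(b-1)$. On the other tones, let $c_k^n=1/(1+b)$ and $\sigma_k^n=1$. Substitution in (1) gives two fixed points:

- Each user $n$ puts all its power on tone $n$, at price $1/(\sigma_n^n+N-1)$.
- Each user $n$ puts unit power on every other tone, at price $1/2-1/(1+b)$.

So the constant $1/(N-1)$ cannot be raised in a condition on the largest gain alone.

The crosstalk matrix of each tone here has spectral norm $a\sqrt{N-1}$. For $1/(N-1)<a<1/\sqrt{N-1}$, the channel therefore satisfies the positive definiteness condition that gives uniqueness for IW. That condition does not carry over to ASB-II.

## VI. Conclusions

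With fixed weights, ASB-II converges under sequential and parallel updates whenever $\min\{\rho_{\rm p},\rho_{\rm c}\}<1$. This contains the earlier worst-tone conditions and can tolerate more crosstalk by a factor of order $N$. As a guarantee over all noise levels, budgets and reference lines, $\rho_{\rm c}=1$ is the exact threshold for fully asynchronous operation. When $K\ge2N$, it is within a factor $3+2\sqrt2$ of the stability threshold for parallel operation. We have not settled the boundary case, the exact sequential and parallel thresholds, or convergence when the weights adapt to target rates.

## Appendix

### A. Proof of Lemma 1

We drop the user index.

(i) Fix a tone and let $g(x,I)=w/(x+I)+\psi'(x)$. By (2),
$$\partial_xg\le-\frac{(1-\eta)w}{(x+I)^2}<0,\qquad\partial_Ig=-\frac w{(x+I)^2}<0.$$
Thus the maximizer $\phi$ is unique, continuous and nonincreasing in both arguments. It vanishes for large $\lambda$. The same inequalities show that $g$ is nondecreasing in the direction $(-\kappa,1)$.

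Let $x=\phi(\lambda,I)$ and $x'=\phi(\lambda,I+d)$ with $d>0$, and suppose $x'<x-\kappa d$. Then $x>0$ and $x'<M$, so optimality gives
$$g(x,I)\ge\lambda\ge g(x',I+d)>g(x-\kappa d,I+d)\ge g(x,I).$$
This contradiction proves the Lipschitz bound.

(ii) By (i), $\Lambda$ is well defined and nonincreasing, and
$$\Lambda(I)>\lambda_0\ \Longrightarrow\ \sum_kF_k(I)=P.\tag{4}$$
Let $I\le I'$. If $\Lambda(I)>\lambda_0$, then $\sum_kF_k(I)=P\ge\sum_kF_k(I')$. Otherwise both prices equal $\lambda_0$, and $F(I)\ge F(I')$ entrywise.

(iii) By symmetry, assume $\Lambda(I)\ge\Lambda(I')$. Put $x=F(I)-F(I')$. By (i),
$$x_k\le\phi_k(\Lambda(I'),I_k)-\phi_k(\Lambda(I'),I'_k)\le\kappa[I'_k-I_k]^+,$$
so $\sum_k[x_k]^+\le\kappa\|I-I'\|$. If the prices are equal, exchanging $I$ and $I'$ gives the same bound for $\sum_k[x_k]^-$. If they differ, (4) gives $\sum_kx_k\ge0$, and hence $\sum_k[x_k]^-\le\sum_k[x_k]^+$. ■

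### B. Proof of Theorem 2

Fix $q\in(\kappa\rho_{\rm p},1)$ and choose $v>0$ such that
$$\kappa\sum_nv^n\max\{\alpha_i^{n,m},\alpha_j^{n,m}\}\le qv^m\quad\text{for all }m,i,j.$$
Let $D^{n,m}=\mathrm{diag}_k(\alpha_k^{n,m})$. We claim that
$$\kappa\sum_nv^n\|D^{n,m}x\|\le qv^m\|x\|\quad\text{for all }x\in\mathbb R^K.\tag{5}$$
If $\|x\|\le1$, then $[x]^+$ and $[x]^-$ lie in the convex hull of $0$ and the unit vectors $e_i$. So $x$ is a convex combination of vectors of the form $0$, $\pm e_i$ and $e_i-e_j$. At each of these vectors, the left side of (5) is at most $qv^m$ by the choice of $v$. Convexity and homogeneity give (5).

Put $\|s\|_v=\sum_nv^n\|s^n\|$. By Lemma 1(iii) and (5),
$$\|G(s)-G(s')\|_v\le\kappa\sum_{n,m}v^n\|D^{n,m}(s^m-s'^m)\|\le q\|s-s'\|_v.$$
Hence $G$ has a unique fixed point $s^*$ in $\mathcal B$.

Now take an ordered schedule and let $\delta(t)=s(t+1)-s(t)$. If $t'<t$ are consecutive update slots of user $n$, Lemma 1(iii) gives
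$$\|\delta^n(t)\|\le\kappa\sum_m\ \sum_{\tau^{n,m}(t')\le r<\tau^{n,m}(t)}\|D^{n,m}\delta^m(r)\|.\tag{6}$$
For fixed $n$ and $m$, the ranges of $r$ belonging to different updates are disjoint, because the schedule is ordered. Each range lies below $t$. The first updates of all users contribute at most $C=\sum_{n,k}v^nM_k^n$ to $\sum_t\|\delta(t)\|_v$.

Multiply (6) by $v^n$ and sum over $n$ and $t<T$. Using (5),
$$\sum_{t<T}\|\delta(t)\|_v\le C+\kappa\sum_{r<T}\sum_{m,n}v^n\|D^{n,m}\delta^m(r)\|\le C+q\sum_{r<T}\|\delta(r)\|_v.$$
Thus $\sum_t\|\delta(t)\|_v\le C/(1-q)$, and $s(t)$ converges. Every user updates infinitely often, the time stamps tend to infinity, and $F^n$ is continuous. The limit is therefore a fixed point, and equals $s^*$.

For the rate, let $U(T)=\sum_{t\ge T}\|\delta(t)\|_v$. Under span $H$, an update in a slot $t\ge H$ has a predecessor $t'\ge t-B$, and $\tau^{n,m}(t')\ge t-H$. Summing (6) over $t\ge T$ gives $U(T)\le qU(T-H)$ for $T\ge H$. Hence
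$$\|s(t)-s^*\|_v\le U(t)\le\frac C{1-q}\,q^{\lfloor t/H\rfloor}.\qquad■$$

### C. Proof of Theorem 3

For a box $X=[s^-,s^+]\subseteq\mathcal B$ with widths $R=s^+-s^-$, write $|X|_v=\sum_{n,k}v_k^nR_k^n$. Put $I^{n,\pm}=I^n(s^\pm)$ and
$$J_k^n=I_k^{n,+}-I_k^{n,-}=\sum_m\alpha_k^{n,m}R_k^m.$$
Let $\Phi(X)$ be the box whose $(n,k)$ side is
$$\Big[\phi_k^n\big(\Lambda^n(I^{n,-}),I_k^{n,+}\big),\ \phi_k^n\big(\Lambda^n(I^{n,+}),I_k^{n,-}\big)\Big].\tag{7}$$
By Lemma 1, $\Phi$ preserves inclusion. Also, (7) contains every value obtained when the price and the interference are each computed from points of $X$. In particular, $G(X)\subseteq\Phi(X)$.

Fix a user and drop its index. By Lemma 1(i), the interval (7) lies in
$$[F_k(I^-)-\kappa J_k,\ F_k(I^+)+\kappa J_k].$$
Its width is therefore at most $\kappa J_k+z_k$, where
$$z_k=\kappa J_k+F_k(I^+)-F_k(I^-).$$
Since $F_k(I^-)$ belongs to (7), we have $z_k\ge0$. Lemma 1(ii) gives $\sum_kz_k\le\kappa\sum_kJ_k$. Weighting by $v$ and summing over tones and users,
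$$|\Phi(X)|_v\le\kappa\sum_{n,k}\Big(v_k^n+\max_lv_l^n\Big)J_k^n=\kappa\sum_{m,k}\mathcal C(v)_k^mR_k^m.$$

Choose $v>0$ with $\kappa\,\mathcal C(v)\le qv$. Then $|\Phi(X)|_v\le q|X|_v$. Applied to the box spanned by two points, this shows that $G$ is a $q$-contraction in the $v$-weighted $\ell_1$ norm. Let $s^*$ be its unique fixed point. The boxes $X_j=\Phi^j(\mathcal B)$ all contain $s^*$, and $|X_j|_v\le q^j|\mathcal B|_v$.

We show by induction that $s(t)\in X_j$ for all $t$ from some time $T_j$ on, starting with $T_0=0$. From some slot on, only data stamped $T_j$ or later are used. Once every price has been refreshed after that slot, all prices are computed from points of $X_j$. This holds even if the entries have different stamps, because $X_j$ is a box. From some later slot on, only such prices are used. Once every tone has been refreshed after that slot, the PSDs stay in $\Phi(X_j)=X_{j+1}$.

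Under span $H$, each of the two stages takes at most $H$ slots. We may then take $T_j=2Hj$, which gives the rate. ■

### D. Proof of Theorems 4 and 5

Both proofs use the following two constructions.

*A Perron vector.* There is a nonzero $v\ge0$ with
$$\mathcal C(v)\ge\rho_{\rm c}v.\tag{8}$$
This follows from the usual Brouwer argument. For $\epsilon>0$, the map $v\mapsto\mathcal C(v)+\epsilon\mathbf 1$, normalized to have unit sum, has a fixed point $v_\epsilon>0$ in the simplex. Thus $\mathcal C(v_\epsilon)+\epsilon\mathbf 1=r_\epsilon v_\epsilon$, and $r_\epsilon\ge\rho_{\rm c}$ by the definition of $\rho_{\rm c}$. Any limit point of $v_\epsilon$ as $\epsilon\to0$ satisfies (8). Fix such a $v$, and let $l_n$ be a tone maximizing $v_l^n$.

*A fixed point with prescribed derivatives.* For each user, take a set $S^n$ of at least two tones and a strictly positive probability vector $p^n$ on it. Set $w^n=1$ and $P^n=\epsilon|S^n|$. Let $s_k^{*n}=\epsilon$ on $S^n$ and $s_k^{*n}=0$ elsewhere. For $k\in S^n$, set
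$$c_k^n=\frac1{\sqrt{p_k^n}}-1,\qquad\sigma_k^n=\sqrt{p_k^n}-\epsilon-\sum_m\alpha_k^{n,m}s_k^{*m}.$$
Choose $\epsilon>0$ small enough that these noise levels are positive. For $k\notin S^n$, set $c_k^n=0$ and $\sigma_k^n=2$.

By (1), $s^*$ is a fixed point with all prices equal to $1$. Near it, the tones in $S^n$ are unclipped and the others stay unused. On $S^n$, the water level $L_k^n(\lambda)=1/(\lambda+c_k^n)$ has derivative $-p_k^n$ at $\lambda=1$. The implicit function theorem, applied to the budget equation, shows that $\Lambda^n$ is smooth near $I^n(s^*)$. At that point $\partial\Lambda^n/\partial I_j=-1$ for $j\in S^n$, so
$$\frac{\partial}{\partial I_j}L_k^n(\Lambda^n(I))=p_k^n\qquad(j,k\in S^n).\tag{9}$$

*Proof of Theorem 4.* Choose $\theta\in(0,1)$ with $\theta^2\rho_{\rm c}>1$. Use the construction above with every $S^n$ equal to the set of all tones, and with $p^n_{l_n}\ge\theta$.

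Let $X$ be a sufficiently small box containing $s^*$. By (9) and continuity of the derivatives, the width of (7) is
$$J_k^n+L_k^n(\Lambda^n(I^{n,+}))-L_k^n(\Lambda^n(I^{n,-}))\ge J_k^n+\theta p_k^n\sum_jJ_j^n.$$
Since $\sum_kp_k^nv_k^n\ge\theta\max_lv_l^n$, inequality (8) gives
$$|\Phi(X)|_v\ge\theta^2\sum_{m,k}\mathcal C(v)_k^mR_k^m\ge\theta^2\rho_{\rm c}|X|_v.\tag{10}$$
Any box containing $s^*$ contains a small copy of itself scaled about $s^*$. As $\Phi$ preserves inclusion, $|X|_v>0$ implies $|\Phi(X)|_v>0$ for every such box, whatever its size.

Choose $(m,k)$ with $v_k^m>0$. Obtain $s(0)$ from $s^*$ by halving this entry, and let all initial prices be $1$. In slot $0$, refresh only this entry. Since $\alpha_k^{m,m}=0$, we get $s(1)=s^*$. Let $X_0=[s(0),s(1)]$ and $X_j=\Phi^j(X_0)$.

Every $X_j$ contains $s^*$ and has $|X_j|_v>0$. Their diameters cannot tend to zero: otherwise (10) would apply for all large $j$ and force $|X_j|_v\to\infty$.

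From slot $1$ on, refresh all variables in every slot, according to
$$s_k^n(2j+2)=\phi_k^n\big(\Lambda^n(I^n(s(2j))),\ I_k^n(s(2j+1))\big),$$
$$s_k^n(2j+3)=\phi_k^n\big(\Lambda^n(I^n(s(2j+1))),\ I_k^n(s(2j))\big).$$
This is a fully asynchronous schedule with delays of at most two slots. By (7) and induction, $X_j=[s(2j),s(2j+1)]$. Hence $s(t)$ does not converge. ■

*Proof of Theorem 5.* Let $\mathcal L=\{l_1,\dots,l_N\}$. On arrays indexed by users and by tones in $\mathcal L$, define the linear maps
$$(Ax)_k^n=\sum_m\alpha_k^{n,m}x_k^m,\qquad(Eu)_k^n=\mathbf 1_{\{k=l_n\}}\sum_{j\in\mathcal L}u_j^n,\qquad Q(\pi)=A-\pi EA.$$
The matrix $Q(-1)$ is nonnegative. The restriction of $v$ to $\mathcal L$ is nonzero, and by (8) it satisfies $v^{\mathsf T}Q(-1)\ge\rho_{\rm c}v^{\mathsf T}$. Therefore $\rho(Q(-1))\ge\rho_{\rm c}$.

Let $\mu=\max_{0\le\pi\le1}\rho(Q(\pi))$. The function $\operatorname{tr}\big(Q(\pi)^j\big)$ is a real polynomial in $\pi$ of degree at most $j$. Its modulus on $[0,1]$ is at most $N^2\mu^j$.

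Chebyshev's extremal inequality [12] states that a real polynomial of degree at most $j$, bounded by $1$ on $[-1,1]$, has modulus at most $(|y|+\sqrt{y^2-1})^j$ at any real $y$ with $|y|\ge1$. With $y=2\pi-1$, it gives
$$\big|\operatorname{tr}\big(Q(-1)^j\big)\big|\le N^2\mu^j(3+2\sqrt2)^j.$$
Every square matrix $Z$ satisfies $\limsup_j|\operatorname{tr}Z^j|^{1/j}=\rho(Z)$. Indeed, $\sum_{j\ge0}z^j\operatorname{tr}Z^j=\sum_i(1-\zeta_iz)^{-1}$, where $\zeta_i$ are the eigenvalues, and this series has radius of convergence $1/\rho(Z)$. It follows that
$$\mu\ge\frac{\rho_{\rm c}}{3+2\sqrt2}>1.$$
Fix $\pi\in[0,1]$ with $\rho(Q(\pi))>1$.

Since $K\ge2N$, there are distinct tones $h_1,\dots,h_N$ outside $\mathcal L$. Use the fixed point construction with $S^n=\mathcal L\cup\{h_n\}$, and with $p^n$ strictly positive and close to $\pi e_{l_n}+(1-\pi)e_{h_n}$.

Consider PSDs near $s^*$ in which each $s^n$ is supported on $S^n$. The map $G$ preserves these supports. User $n$ receives no crosstalk on $h_n$, because no other user loads that tone. The coordinates in $\mathcal L$ therefore evolve by a smooth map of their own. By (9), its Jacobian at $s^*$ is
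$$x\mapsto\Big(-(Ax)_k^n+p_k^n\sum_{j\in\mathcal L}(Ax)_j^n\Big)_{n,k}.$$
This tends to $-Q(\pi)$ as each $p^n$ tends to $\pi e_{l_n}+(1-\pi)e_{h_n}$. For $p^n$ close enough, its spectral radius exceeds one. A fixed point of a smooth map whose Jacobian has an eigenvalue outside the unit circle is Lyapunov unstable [13]. ■
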